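# WHEN MOND–WEIR DUALITY FORCES PSEUDOCONVEXITY

Claude

*Autonomous unpublished manuscript*

Multiple objective programs are formed by applying the members of a given set of $C^2$ functions to arbitrary lists of real variables, with arbitrary right-hand sides and bounds. Suppose that one member has two everywhere positive partial derivatives and one has two everywhere negative ones. Then Mond–Weir weak duality, with unaggregated constraints, holds for all these programs if and only if one change of scale makes every member pseudoconvex. For functions with nowhere vanishing partial derivatives, duality leaves three further alternatives, up to reflection. Each is sufficient for duality, two of them under a strictness condition.

## 1. INTRODUCTION

Let $I$ be an open interval. The problem to be studied is

(P) minimise $F(x)$ subject to $g(x)\leqq 0$, $x\in I^n$,

where $F:I^n\to\mathbb R^k$ and $g:I^n\to\mathbb R^m$. Weir and Mond [19] extended the duals of Wolfe [20] and of Mond and Weir [14] to (P) under pseudoconvexity and quasiconvexity hypotheses. It is natural to ask which other classes of functions could take the place of the pseudoconvex ones.

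For a single program there is an answer in terms of invexity, introduced by Hanson [7] and Craven [4]; see Martin [12], Osuna-Gómez et al. [18] and Martínez-Legaz [13]. Those characterisations restate optimality or duality as the existence of a kernel, and leave the form of the functions undetermined. Results which do force convexity generally presuppose a supply of affine functions. This is so for Nesterov's derivation of convexity [16, Section 2.1], for the rigidity theorem of Kristály et al. [10], and for the theorem of Bodirsky, Jonsson and von Oertzen [2] on tractable extensions of linear programming.

Here we use the viewpoint of constraint satisfaction [8]. A set of $C^2$ functions, called a language, is fixed, and duality is required for every program that can be written with it. The language may be finite. Apart from bounds on single variables, no linear functions or equality constraints need be available, and sums of members need not be allowed.

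Theorem 4.1 shows that two inequality constraints already force pseudoconvexity: one with two positive partial derivatives, and one with two negative partial derivatives. In their presence, duality holds exactly when all members are pseudoconvex in the variables $\varphi(x_1),\dots,\varphi(x_n)$, for a single function $\varphi$. Thus the change of scale familiar from geometric programming and from Ben-Tal [1] accounts for every such language.

Theorem 4.3 treats all languages with nowhere vanishing partial derivatives. Up to reflection, three further classes appear, and none can be reduced to pseudoconvexity by a change of scale. For such languages which are also closed under small perturbations, the four classes give a necessary and sufficient condition (Corollary 4.4). The necessity statements apply to each of the duals in [19]. The sufficiency statements concern the dual in which the constraints are kept separate.

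## 2. PRELIMINARIES

For vectors, $x\leqq y$ and $x<y$ are understood componentwise, and $x\nless y$ means that $x<y$ fails. Let $\Lambda=\{\lambda\in\mathbb R^k:\lambda\geqq0,\ \sum\lambda_i=1\}$.

An *atom* is a $C^2$ function $f:I^r\to\mathbb R$, where $r$ may depend on $f$. A *language* $\Gamma$ is any set of atoms. A *$\Gamma$-function* on $I^n$ has the form
$$f(x_{i_1},\dots,x_{i_r})+c,\qquad f\in\Gamma,\ c\in\mathbb R,$$
with repeated indices allowed. Problem (P) is a *$\Gamma$-program* if each $F_i$ is a $\Gamma$-function and each $g_j$ is either a $\Gamma$-function or a bound $\pm x_l+c$. The numbers $n,k,m$ are arbitrary.

With (P) we associate

(DM) maximise $F(u)$ subject to
$$\nabla\lambda^tF(u)+\nabla y^tg(u)=0,\qquad y_jg_j(u)\ge0\ \ (j=1,\dots,m),\qquad y\geqq0,\quad\lambda\in\Lambda,\quad u\in I^n.$$

We say that $\Gamma$ has the *duality property* if $F(x)\nless F(u)$ for every $\Gamma$-program and all feasible $x$ and $(u,y,\lambda)$. Since the constants $c$ are arbitrary, this is equivalent to every Kuhn–Tucker point of every $\Gamma$-program being a weak minimum.

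Problem (DM) is the general dual (DE) of [19] with $I_0$ empty and one constraint in each block. A feasible point of (DM) is feasible for each of the other duals in [19], with objective value at least $F(u)$. Hence weak duality for any of them implies weak duality for (DM).

A *comparison* is a triple $(f,x,u)$ with $f\in\Gamma$ and $f(x)\le f(u)$.

**LEMMA 2.1.** *$\Gamma$ has the duality property if and only if every finite set of comparisons has a kernel, that is, a function $\eta:I^2\to\mathbb R$ such that*
$$\eta(a,b)\ge0\ \text{ if }a\ge b,\qquad \eta(a,b)\le0\ \text{ if }a\le b,\tag{1}$$
*and, for each comparison in the set,*
$$\sum_i\partial_if(u)\,\eta(x_i,u_i)\le0,\quad\text{with strict inequality if }f(x)<f(u).\tag{2}$$

PROOF: Suppose that kernels exist, and that $F(x)<F(u)$ for a feasible pair. If $y_j>0$, then $g_j(x)\le g_j(u)$. Take a kernel for the comparisons supplied by the objectives and these constraints, and put $d_l=\eta(x_l,u_l)$. Then $d^t\nabla F_i(u)<0$ and $y_jd^t\nabla g_j(u)\le0$ for all $i,j$, the bounds being covered by (1). This contradicts the equation in (DM).

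Conversely, given finitely many comparisons, introduce one variable for each pair $(a,b)$ that occurs as some $(x_i,u_i)$. Let $X$ and $U$ assign to this variable the values $a$ and $b$ respectively. Each comparison gives a $\Gamma$-function which vanishes at $U$ and is nonpositive at $X$. Use it as an objective if it is negative at $X$, and as a constraint otherwise. Add all bounds which are active at $U$ and satisfied at $X$.

Conditions (1) and (2) form a finite linear system in the numbers $\eta(a,b)$. If it has no solution, Motzkin's theorem [11] gives $(y,\lambda)$ with $(U,y,\lambda)$ feasible for (DM), although $F(X)<F(U)$. So a solution exists, and we extend it by zero. ∎

In particular, the duality property implies that every stationary point of an atom is a global minimum.

A *scale* is a function $\varphi:I\to\mathbb R$ with positive, locally Lipschitz derivative. An atom has a property *in the scale* $\varphi$ if $f(\varphi^{-1}(z_1),\dots,\varphi^{-1}(z_r))$ has that property on $\varphi(I)^r$. Recall that $f$ is *pseudoconvex* if
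$$(x-u)^t\nabla f(u)\ge0\ \Longrightarrow\ f(x)\ge f(u).$$
Call $f$ *order-pseudoconvex* if this holds whenever $x\geqq u$ or $x\leqq u$. In either case $f$ is quasiconvex on the segments concerned [11], so on them $f(x)\le f(u)$ implies $(x-u)^t\nabla f(u)\le0$.

A language is *monotone* if no partial derivative of an atom vanishes anywhere. A *tangent triple* is a triple $(f,u,v)$ with $f\in\Gamma$ and $v^t\nabla f(u)=0$. For $\kappa:I\to\mathbb R$ put
$$Q_\kappa(f,u,v)=v^t\nabla^2f(u)v+\sum_i\partial_if(u)\,\kappa(u_i)\,v_i^2 .$$

**LEMMA 2.2.** *Let $\kappa$ be locally bounded.*

(i) *If $Q_\kappa\ge0$ on all tangent triples, and stationary points of atoms are global minima, then all atoms are pseudoconvex in one scale.*

(ii) *If $\Gamma$ is monotone and $Q_\kappa\ge0$ on all tangent triples with $v\geqq0$, then all atoms are order-pseudoconvex in one scale.*

PROOF: We first arrange that $\kappa$ is measurable. Let $\kappa^*$ be its upper semicontinuous envelope. Take one of the triples concerned, with $\nabla f(u)\ne0$ and $v\ne0$; for the others $Q_\kappa$ does not involve $\kappa$. Choose $u^j\to u$ with $\kappa(u^j_i)\to\kappa^*(u_i)$ for every $i$. By altering one coordinate of $v$, a positive one in case (ii), we obtain tangent triples $(f,u^j,v^j)$ of the same kind with $v^j\to v$. Thus $Q_{\kappa^*}(f,u,v)\ge0$, and we may replace $\kappa$ by $\kappa^*$.

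Define a scale by $\varphi'=\exp(-\int\kappa)$. Let $x(t)$, $0\le t\le1$, be a nonconstant curve with each $\varphi(x_i(t))$ affine in $t$. In case (ii) assume that $x'\geqq0$ or $x'\leqq0$. Put $\psi(t)=f(x(t))$. Then $\psi'$ is Lipschitz, and almost everywhere
$$x_i''=\kappa(x_i)x_i'^2,\qquad \psi''=Q_\kappa(f,x,x').$$

Suppose that $\psi'(t_0)=0$ and $\nabla f(x(t_0))\ne0$. Choose $i$ with $\partial_if(x(t_0))\neq0$, and in case (ii) with $x_i'\ne0$. For $t$ near $t_0$, subtracting $\psi'/\partial_if$ from the $i$th coordinate of $x'$ gives a tangent vector at which $Q_\kappa\ge0$. Hence $\psi''\ge-K|\psi'|$ almost everywhere near $t_0$, for some $K$. It follows that $e^{-Kt}\psi'$ is nondecreasing wherever it is negative near $t_0$. So $\psi'$ cannot pass from nonnegative to negative values while the curve avoids stationary points.

Now suppose that $\psi'(0)\ge0$ and $\psi(1)<\psi(0)$. Then $\psi$ is nondecreasing up to the first stationary point on the curve, or up to $t=1$ if there is none. Both cases are impossible, since a stationary point has value at most $\psi(1)$. ∎

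Lemma 2.1 combines the separation argument of [12] with the indicator construction of [8]. Lemma 2.2 adapts the classical second order tests described in [5].

## 3. DUALITY

A monotone language is a *lower language* if each atom has at most one negative partial derivative. An atom of such a language is *mixed* if it has partial derivatives of both signs. We number the arguments of a mixed atom $u_0,u_1,\dots,u_r$, with $\partial_0f<0$. A *weight* is a positive function $\xi$ on $I$ such that $\xi$ and $1/\xi$ are locally bounded.

The four classes are defined by the following conditions.

(a) All atoms are pseudoconvex in one scale.

(b) $\Gamma$ is a lower language, and all atoms are order-pseudoconvex in one scale.

(c) $\Gamma$ is a lower language, and there is a weight such that, for all mixed atoms and all $u$,
$$\sum_{i=0}^r\partial_if(u)\,\xi(u_i)\le0.\tag{3}$$

(d) $\Gamma$ is a lower language, and there is a weight such that, for all mixed atoms and all $u$,
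$$\partial_0f(u)\,\xi(u_0)+\partial_if(u)\,\xi(u_i)\ge0,\qquad i=1,\dots,r.\tag{4}$$

Condition (c) or (d) holds *strictly* if, for each mixed atom, the left sides are bounded away from zero on compact sets. The *reflection* of $\Gamma$ consists of the atoms $f(-u)$, with variables in $-I$. Reflection preserves the duality property.

**THEOREM 3.1.** (Weak Duality) *If $\Gamma$ satisfies* (a) *or* (b), *or satisfies* (c) *or* (d) *strictly, then it has the duality property.*

PROOF: Fix a finite set of comparisons. By Lemma 2.1 it suffices to find a kernel.

(a) Take $\eta(a,b)=(\varphi(a)-\varphi(b))/\varphi'(b)$.

(b) Take the same function for $a\ge b$, and multiply it by a large constant $M$ for $a<b$. To verify (2), work in the scale $\varphi$. Write $p=\nabla f(u)$, and split $x-u=d^+-d^-$ into its positive and negative parts. The sum in (2) is
$$p^td^+-Mp^td^-.$$
If $d^-=0$, order-pseudoconvexity gives (2). If $p^td^->0$, the sum is negative for large $M$.

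There remains the case $d^-\ne0$, $p^td^-\le0$. Then $f$ has a negative partial derivative, say $\partial_0f$, and $x_0<u_0$. The point $z=u-d^-$ satisfies $z_0=x_0$ and $z\leqq x$. Hence $f(z)\le f(x)$, with equality only if $z=x$. But $z\leqq u$ and $p^t(z-u)\ge0$, so $f(z)\ge f(u)\ge f(x)$. Therefore $x=z\leqq u$ and $f(x)=f(u)$. Quasiconvexity on the segment gives $p^t(x-u)\le0$, and (2) follows.

(c), (d) Keep only the finitely many atoms involved. Restrict the variables to an open interval $J$, with compact closure in $I$, which contains all coordinates of the comparisons. Only mixed atoms have nonzero tangent vectors $v\geqq0$. For such a vector put $a_i=|\partial_if(u)|\xi(u_i)$ and $w_i=v_i/\xi(u_i)$. Then $a_0w_0=\sum_{i\ge1}a_iw_i>0$, and
$$\sum_{i=0}^r\frac{\partial_if(u)\,v_i^2}{\xi(u_i)}=\sum_{i\ge1}a_iw_i^2-a_0w_0^2.\tag{5}$$
In case (c), $\sum_{i\ge1}a_i<a_0$, so (5) is positive by the Cauchy–Schwarz inequality. In case (d), $a_i>a_0$ and hence $w_i<w_0$ for $i\ge1$, so (5) is negative.

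By strictness, the vectors $(a_0,\dots,a_r)$ lie in a compact set on which these strict inequalities hold. Thus (5) is bounded away from zero for $|v|=1$. For large $K$, Lemma 2.2(ii) therefore applies on $J$, with $\kappa=K/\xi$ in case (c) and $\kappa=-K/\xi$ in case (d). Part (b) now supplies the kernel. ∎

**Remark 3.2.** Strong duality follows from the duality property as in [19]. At a weak minimum $x_0$ satisfying the Kuhn–Tucker constraint qualification, there are multipliers making $(x_0,y,\lambda)$ feasible for (DM) [19, Theorem 2.2]. Weak duality makes this point a weak maximum.

The next examples show that (b), (c) and (d) are not disguised forms of (a). For a scale $\varphi$ write
$$\mu(a,b)=\varphi^{-1}\bigl(\tfrac12\varphi(a)+\tfrac12\varphi(b)\bigr).$$

**Example 3.3.** Let $I=(0,\infty)$. Take all atoms $G(u_1,\dots,u_r)-u_0$, where $G$ is a polynomial with nonnegative coefficients involving each of its arguments. They are convex in nonnegative directions, so (b) holds. The atoms $2u_1-u_0$ and $\frac12u_1-u_0$ exclude (c) and (d).

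Suppose that (a) holds. Quasiconvexity of $u_1u_2-u_0$ in the scale gives $\mu(a,b)^2\le ab$. Quasiconvexity of $2u_1-u_0$ between $(u_0,u_1)=(\varepsilon,1)$ and $(\varepsilon+2,2)$ then gives
$$2(\mu(1,2)-1)\le\mu(\varepsilon,\varepsilon+2)-\varepsilon\le\sqrt{\varepsilon(\varepsilon+2)}.$$
This is false for small $\varepsilon$.

**Example 3.4.** Let $I=\mathbb R$. The language of all atoms $G(u_1,\dots,u_r)-u_0$ with $\partial_iG>0$ and $\sum\partial_iG<1$ satisfies (c) strictly, but not (d). The language of all such atoms with every $\partial_iG>1$ satisfies (d) strictly, but not (c).

Neither satisfies (a) or (b). Given a scale, choose $a<b$ and $a'<b'$ with $b'-a'<\mu(a,b)-a$ in the first case, and $b-a<b'-\mu(a',b')$ in the second. There is then a permitted $G$ of one variable with
$$G(a)=a',\qquad G(b)=b',\qquad G(\mu(a,b))>\mu(a',b').$$
Its atom is not quasiconvex, in the scale, between $(a',a)$ and $(b',b)$.

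**Remark 3.5.** The constraint sets of a lower language are closed under componentwise minimum, a property studied by Cottle and Veinott [3] and, in mirror form, by Jeavons and Cooper [9]. Condition (b) is related to the order-convex maps of Ortega and Rheinboldt [17]. Condition (c) is related to the contractive problems of Fischione [6], whose optimality is also established through Kuhn–Tucker conditions.

## 4. NECESSARY CONDITIONS FOR DUALITY

Call $\Gamma$ *two-sided* if, for every $b\in I$, there are an atom $f$, a point $u$ and indices $i\ne j$ with
$$u_i=u_j=b,\qquad\partial_if(u)>0,\qquad\partial_jf(u)>0,$$
and there is also such a choice with both derivatives negative. For example, on $(0,\infty)$ any language containing $u_1+u_2$ and $-u_1u_2$ is two-sided. No sign condition is placed on the remaining atoms.

**THEOREM 4.1.** *A two-sided language has the duality property if and only if all its atoms are pseudoconvex in one scale.*

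The proof begins with a second order consequence of duality.

**LEMMA 4.2.** *Let $\Gamma$ have the duality property. For every finite set of tangent triples there is $w:I\times\mathbb R\to\mathbb R$, with $w(b,0)=0$ for all $b$, such that each triple satisfies*
$$v^t\nabla^2f(u)v+\sum_i\partial_if(u)\,w(u_i,v_i)\ge0.\tag{6}$$

PROOF: Write the inequalities as $q_\alpha+\ell_\alpha(w)\ge0$, where the $\ell_\alpha$ are linear forms in finitely many unknowns $w(b,s)$, $s\ne0$. If there is no solution, Farkas' lemma gives $y\geqq0$ with
$$\sum y_\alpha\ell_\alpha=0,\qquad\sum y_\alpha q_\alpha<0.$$
We may take $y$ on an extreme ray of the cone $\{y\geqq0:\sum y_\alpha\ell_\alpha=0\}$. Discard the indices with $y_\alpha=0$. Every linear relation among the remaining forms is then a multiple of $y$. Consequently the equations
$$q_\alpha+\ell_\alpha(w)=-\delta,\qquad\text{where }\delta=-\frac{\sum y_\alpha q_\alpha}{\sum y_\alpha}>0,$$
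have a solution $w$.

Put $X(b,s)=b+ts+\frac12t^2w(b,s)$. For each remaining triple, the point with coordinates $x_i=X(u_i,v_i)$ satisfies
$$f(x)=f(u)-\tfrac12\delta t^2+o(t^2)<f(u)$$
for small $t>0$. Take a kernel for these comparisons and put $d(b,s)=\eta(X(b,s),b)$. Then $d(b,0)=0$, and $\ell_\alpha(d)<0$ for every remaining $\alpha$. This contradicts $\sum y_\alpha\ell_\alpha=0$. ∎

PROOF OF THEOREM 4.1: Sufficiency is Theorem 3.1. For necessity we show that $w$ can be replaced by a function of the form $\kappa(b)s^2$.

For each $b$, two-sidedness supplies two *special* tangent triples, obtained by taking $v_i=\partial_jf(u)$, $v_j=-\partial_if(u)$ and all other coordinates of $v$ zero. Let $S$ be a finite set of tangent triples, and let $B$ be the set of values $u_i$ occurring in $S$ with $v_i\ne0$. Add to $S$ the special triples of every $b\in B$. This does not change $B$.

Let $\mathcal T$ be a finite subset of $(0,\infty)$. Apply Lemma 4.2 to the triples $(f,u,\pm tv)$ with $(f,u,v)\in S$ and $t\in\mathcal T$. Put
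$$h(b,s)=\frac{w(b,s)+w(b,-s)}{2s^2},\qquad s>0.$$
Then, for all triples in $S$ and all $t\in\mathcal T$,
$$v^t\nabla^2f(u)v+\sum_{v_i\ne0}\partial_if(u)\,v_i^2\,h(u_i,t|v_i|)\ge0.\tag{7}$$

We next obtain solutions of (7) with a bound independent of $\mathcal T$. An *average* will mean an operator
$$(Ah)(b,s)=\sum_j\alpha_jh(b,\rho_js),$$
where the sum is a finite convex combination, $\rho_j>0$, and $\alpha_j,\rho_j$ do not depend on $(b,s)$. Averages commute. Moreover $Ah$ satisfies (7) at $t$ if $h$ satisfies it at every $\rho_jt$.

For the special triples of $b$, inequality (7) says that
$$(A_bh)(b,t)\ge-K,\qquad(A_b'h)(b,t)\le K,$$
where the averages $A_b,A_b'$ and the constant $K$ depend only on $S$. Put
$$\bar h=\Bigl(\prod_{b\in B}A_bA_b'\Bigr)h.$$
Given any finite $\mathcal T_0\subset(0,\infty)$, take $\mathcal T$ large enough to contain all the dilates of $\mathcal T_0$ used by this product and its subproducts. Since the factors commute, $\bar h$ satisfies both (7) and $|\bar h(b,t)|\le K$ for $b\in B$, $t\in\mathcal T_0$.

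Let $s_1,\dots,s_L$ be the nonzero numbers $|v_i|$ occurring in $S$, and take
$$\mathcal T_0=\{s_1^{n_1}\cdots s_L^{n_L}:0\le n_l\le N\}.$$
Let $\kappa_N(b)$ be the mean of $\bar h(b,s_1^{n_1}\cdots s_L^{n_L})$ over all exponents $0\le n_l<N$. Multiplying the second argument by any $s_l$ changes this mean by at most $2K/N$. Taking the mean of (7) therefore gives $Q_{\kappa_N}\ge-O(1/N)$ on $S$. Since $|\kappa_N|\le K$, a subsequence converges to a function $\kappa$ on $B$ with $Q_\kappa\ge0$ on $S$.

Thus every finite set of the inequalities $Q_\kappa\ge0$ is solvable. The two special inequalities of $b$ confine $\kappa(b)$ to a compact interval. By Tychonoff's theorem, one function $\kappa:I\to\mathbb R$ satisfies $Q_\kappa\ge0$ on all tangent triples.

Finally, in a special triple of $b$ we may move $u_i=u_j$ to any nearby value and define $v$ by the same formula. The resulting bounds on $\kappa$ vary continuously, so $\kappa$ is locally bounded. Lemma 2.2(i) completes the proof. ∎

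For the atoms $u_1+u_2$ and $-u_1u_2$, the inequalities $Q_\kappa\ge0$ reduce to $0\le\kappa(b)\le1/b$. So any atoms that can be added to these two without destroying duality are pseudoconvex in a scale lying, in this sense, between the linear and the logarithmic.

We turn to languages which need not be two-sided.

**THEOREM 4.3.** *If a monotone language has the duality property, then it or its reflection satisfies one of* (a), (b), (c), (d).

PROOF: Each partial derivative has constant sign. If some atom has two positive partial derivatives and some atom has two negative ones, Theorem 4.1 gives (a). Otherwise we may assume, after reflection, that $\Gamma$ is a lower language. If there is no mixed atom, Lemma 2.2(ii) with $\kappa=0$ gives (b). Assume therefore that there is one.

For a mixed atom $f$ and a point $u$, the equation $f(G(z),z)=f(u)$ defines a $C^2$ function $G$ near $(u_1,\dots,u_r)$. At that point $G$ has value $u_0$ and partial derivatives
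$$G_i=\partial_if(u)/|\partial_0f(u)|>0.$$

We define inductively certain germs of functions of one variable, called *terms*. The notation $T:a\to b$ means that $T$ is a germ at $a$ with $T(a)=b$. Identity germs are terms. If each $T_i$ is either a term $a\to u_i$ or the constant $u_i$, and not all are constant, then $G(T_1,\dots,T_r):a\to u_0$ is a term. By induction, compositions of terms are terms.

For $T:a\to b$ put
$$s(T)=T'(a)>0,\qquad\nu(T)=T''(a)/T'(a)^2.$$
We call $s(T)$ the *slope*. The chain rule gives
$$s(T\circ S)=s(T)s(S),\qquad\nu(T\circ S)=\nu(T)+\nu(S)/s(T).\tag{8}$$
One fixed mixed atom, used at $u=(b,a,\dots,a)$ with identity arguments, gives terms $L_{ab}:a\to b$ for which $s$ and $\nu$ are continuous in $(a,b)$. Fix $o\in I$, and call a term $o\to o$ a *loop*.

Suppose first that no loop has slope greater than $1$. Put $\xi(b)=\sup\{s(T):T:o\to b\}$. Then
$$s(L_{ob})\le\xi(b)\le1/s(L_{bo}),$$
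so $\xi$ is a weight. The rule for forming terms gives $\sum_{i\ge1}G_i\xi(u_i)\le\xi(u_0)$, which is (3).

Suppose next that no loop has slope less than $1$. Define $\xi$ by the infimum instead. Then $1/s(L_{bo})\le\xi(b)\le s(L_{ob})$. Keeping all arguments of $G$ but one constant gives $\xi(u_0)\le G_i\xi(u_i)$, which is (4).

It remains to prove (b) when there are loops $E$ and $R$ with $s(E)>1>s(R)$. We use the elementary fact that, for $\alpha,\beta,\delta>0$, there are positive integers $j,l$ with
$$0\le j\alpha-l\beta<\delta.\tag{9}$$

*Step 1. An inequality for terms.* Fix a term $T:a\to b$ and a construction of it. For each $x$ sufficiently near $a$, there is a finite set of comparisons whose kernels all satisfy
$$\eta(T(x),b)\ge s(T)\,\eta(x,a).\tag{10}$$
This follows by induction: apply (2) to the points $(T(x),T_1(x),\dots,T_r(x))$ and $u$, at which $f$ has equal values. Constant arguments contribute zero by (1).

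If $T$ is not the identity and $x^*\in I$ exceeds $T(x)$, replacing $T(x)$ by $x^*$ makes the last comparison strict. We then obtain
$$\eta(x^*,b)>s(T)\,\eta(x,a).\tag{11}$$

*Step 2. The numbers $\nu(T)$ are bounded below over loops of slope greater than $1$.* For a loop of slope $s\ne1$, put $\theta(T)=T''(o)/(s^2-s)$. We claim that $\theta(T)\ge\theta(R)$ whenever $s(T)>1$.

If not, choose $\theta$ with $\theta(T)<\theta<\theta(R)$, and introduce the local coordinate $z$ by $x=o+z+\frac12\theta z^2$. In this coordinate, a loop $S$ of slope $s\ne1$ has second derivative $(\theta(S)-\theta)(s^2-s)$ at $0$. This is negative for both $T$ and $R$. Hence, for small $\varepsilon>0$, their expressions in this coordinate satisfy
$$0<\tilde T(z)<s(T)z,\qquad0<\tilde R(z)<s(R)z\qquad(0<z\le2\varepsilon).$$
Take $\varepsilon$ so small that Step 1 applies to both loops on this range.

Write $\tilde R(\varepsilon)=\gamma s(R)\varepsilon$, where $0<\gamma<1$. By (9) there are $j,l\ge1$ such that
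$$1\le\sigma:=s(T)^js(R)^l<\min(2,1/\gamma).$$
Start from the point $x$ with coordinate $\varepsilon$, apply $R$ a total of $l$ times, and then apply $T$ a total of $j$ times. All the resulting coordinates lie in $(0,2\varepsilon]$, and the last is at most $\gamma\sigma\varepsilon<\varepsilon$.

Take one kernel for all the comparisons along this finite orbit. Use (10) at every stage but the last, and (11) with $x^*=x$ at the last. This gives
$$\eta(x,o)>\sigma\,\eta(x,o),$$
which is impossible, since $\eta(x,o)\ge0$ and $\sigma\ge1$. The claim follows. Thus every loop of slope greater than $1$ satisfies
$$\nu(T)=(1-1/s(T))\,\theta(T)\ge-|\theta(R)|.\tag{12}$$

*Step 3. Definition of $\kappa$.* Put
$$\kappa(b)=\lim_{M\to\infty}\ \inf\{\nu(T):T:o\to b,\ s(T)\ge M\}.\tag{13}$$
By (8), the numbers $\nu(E^j)$ are bounded, where $E^j$ denotes the $j$th iterate. The terms $L_{ob}\circ E^j$ therefore bound $\kappa$ above, locally uniformly in $b$. Applying (12) and (8) to $L_{bo}\circ T$ gives
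$$\kappa(b)\ge-s(L_{bo})\bigl(|\theta(R)|+\nu(L_{bo})\bigr).$$
So $\kappa$ is finite and locally bounded.

*Step 4. Prescribing slopes.* Assume in this step that some mixed atom has $r\ge2$. We show that, given $b\in I$ and $\delta>0$, for every sufficiently large $M$ there is a term $T:o\to b$ with
$$|s(T)/M-1|<\delta,\qquad|\nu(T)-\kappa(b)|<\delta.\tag{14}$$

The logarithms of the slopes of loops form an additive semigroup containing numbers of both signs. By (9), its closure is a group. Use the atom just mentioned at $(o,\dots,o)$. The loops $G(E^j,o,\dots,o)$ and $G(E^j,\mathrm{id},o,\dots,o)$ have distinct slopes whose ratio tends to $1$. The group is therefore not discrete, and the slopes of loops are dense in $(0,\infty)$.

Choose finitely many loops $S_l$ whose slopes approximate every number in $[1,s(E)]$ with relative error less than $\delta$. The slopes of the loops $E^j\circ S_l$, $j\ge0$, then approximate every number in $[1,\infty)$ in the same sense. By (8), these loops satisfy $|\nu|\le K$ for some $K$.

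Choose $T_0:o\to b$ with $s(T_0)>2K/\delta$ and $|\nu(T_0)-\kappa(b)|<\delta/2$. For each $M\ge s(T_0)$, one of the terms $T_0\circ E^j\circ S_l$ satisfies (14).

*Step 5. The second order inequality.* Let $(f,u,v)$ be a tangent triple with $v\geqq0$, $v\ne0$. Then $f$ is mixed and $v_0=\sum_{i\ge1}G_iv_i>0$. Along a sequence $M\to\infty$, choose terms $T_i:o\to u_i$, for those $i\ge1$ with $v_i>0$, such that
$$s(T_i)/M\to v_i,\qquad\nu(T_i)\to\kappa(u_i).$$
This is possible by Step 4 if $r\ge2$, and directly by (13) if $r=1$. For $v_i=0$, let $T_i$ be the constant $u_i$.

Put $T=G(T_1,\dots,T_r)$ and $\bar v=(v_1,\dots,v_r)$. Then $s(T)/M\to v_0$, and
$$T''(o)/M^2\to\bar v^t\nabla^2G\,\bar v+\sum_{i\ge1}G_i\kappa(u_i)v_i^2 .$$
Since $s(T)\to\infty$, definition (13) gives
$$\kappa(u_0)v_0^2\le\bar v^t\nabla^2G\,\bar v+\sum_{i\ge1}G_i\kappa(u_i)v_i^2 .\tag{15}$$
Differentiating $f(G(z),z)=f(u)$ twice shows that $|\partial_0f(u)|\,\bar v^t\nabla^2G\,\bar v=v^t\nabla^2f(u)v$. Thus (15), multiplied by $|\partial_0f(u)|$, is the inequality $Q_\kappa(f,u,v)\ge0$. Lemma 2.2(ii) gives (b). ∎

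Call a language *open* if, for each atom $f$ and each smooth $\rho$ with compact support in its domain, $f+\varepsilon\rho$ belongs to the language for all sufficiently small $\varepsilon>0$.

**COROLLARY 4.4.** *An open monotone language has the duality property if and only if it or its reflection satisfies one of* (a), (b), (c), (d).

PROOF: By Theorems 3.1 and 4.3, it suffices to show that (c) and (d) are automatically strict. Let $f$ be mixed, and let $\rho$ equal $u_0+\dots+u_r$ near a given compact set. Applying (3) to $f+\varepsilon\rho$ bounds the left side of (3) for $f$ away from zero on that set. Applying (4) to $f-\varepsilon\rho$ does the same for (4). ∎

**Remark 4.5.** None of the four alternatives in Theorem 4.3 can be omitted. This is shown by the language of all linear functions with nonzero coefficients, together with Examples 3.3 and 3.4. Each of these languages has an atom with two positive partial derivatives, so its reflection is not a lower language. The use of loops in the proof is analogous to the theorems of Hölder and Solodov, which derive an affine structure from restrictions on the fixed points of a group acting on the line; see [15].

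**Remark 4.6.** Two cases are not decided here. The first is that of languages which are neither two-sided nor monotone. The second is that of monotone languages for which only the non-strict form of (c) or (d) is available. Strictness cannot simply be deleted from Theorem 3.1. Indeed, let $0<G'\le1$ on $\mathbb R$, with $G'=1$ only at $0$. The atom $G(u_1)-u_0$ satisfies (c), but the $\Gamma$-function $G(x)-x$ has a stationary point which is not a minimum.
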